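# UNDECIDABILITY OF ROBINSON'S CONDITION FOR LINEAR DIFFERENCE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for an inclusion $f(x)+g(x)\in K$, where $K$ is a closed convex cone, rely on metric regularity or on Robinson's surjectivity condition. We study how hard these hypotheses are to verify. We construct fixed integer matrices $P,Q$ such that no algorithm decides, given a rational vector $c$, whether the system $\langle c,x_0\rangle=\eta$, $Px_t+Qx_{t+1}\le y_t$ $(t\ge0)$ satisfies Robinson's condition in $\ell^p$, $1<p<\infty$. This problem is equivalent to the halting problem, although it is a linear program once the single initial condition is removed. The proof also shows that membership in the maximal controlled invariant set of a fixed linear system with polytopic state and control constraints is undecidable. In finite dimension, we show that deciding metric regularity for maps $Ax+B|Cx|$ is $\Pi_2^{\mathrm P}$-complete, already for one inequality or one equation in arbitrarily many unknowns.

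*2020 Mathematics Subject Classification:* 49J53, 47H04, 03D35, 68Q17, 93B03.

*Key words:* Variational inclusion, metric regularity, normed convex process, closed convex cone, undecidability, controlled invariant set.

## 1. Introduction

Systems of equations and inequalities can be written as variational inclusions

$$f(x)+g(x)\in K,\tag{1}$$

where $f$ and $g$ act between Banach spaces $X$ and $Y$, $f$ is smooth, $g$ may be nonsmooth, and $K\subset Y$ is a closed convex cone.

Two hypotheses are commonly used to solve (1) by Newton-type methods. Dontchev [5] and Geoffroy and Piétrus [9] obtained local convergence under metric regularity at a solution. Robinson [15] obtained semilocal convergence by assuming that the convex process

$$T(x)=\mathcal Bx-K$$

carries $X$ onto $Y$, where $\mathcal B$ is the derivative at the starting point. This is *Robinson's condition*. Piétrus and Jean-Alexis [13] adopted it for a Newton-secant method on a reflexive space, giving as a reason that metric regularity can be difficult to check. Their theorem requires the surjectivity of $T$ and a bound on $\|T^{-1}\|$.

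This raises the question of how far either hypothesis can be checked. In finite dimension, with a polyhedral cone, Robinson's condition reduces to linear programming. For the linear complementarity problem, metric regularity for all right-hand sides is the P-matrix property (see [6]), which is coNP-complete [4]. For dynamical problems, the eigenvector criterion of Aubin, Frankowska and Olech [1] for the controllability of convex processes suggests that a finite test might exist whenever the coefficients are constant.

Our aim is to show that there is no such test, even for the linear system

$$\langle c,x_0\rangle=\eta,\qquad Px_t+Qx_{t+1}\le y_t,\quad t=0,1,2,\dots\tag{2}$$

posed in $\ell^p$, $1<p<\infty$. For one fixed pair of integer matrices $P,Q$, we prove that the rational vectors $c\ne0$ for which (2) satisfies Robinson's condition form a complete recursively enumerable set. No computable function of $c$ bounds $\|T^{-1}\|$ on this set. It is also undecidable whether the finite-horizon truncations of (2) are regular uniformly in the horizon. One initial condition is the least that can cause this: without it, Robinson's condition is a linear program. The matrices encode a universal machine, and we make no attempt to keep them small.

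Undecidability is familiar for piecewise affine dynamics, where a tape is stored in the digits of a real number [3, 10, 17]. Those simulations use nonconvex branching, whereas in (2) every convex combination of admissible behaviors is admissible. Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [8] proved that reachability for linear systems is undecidable with nonconvex control sets. For convex polytopes they proved hardness relative to open problems on linear recurrences. Related lower bounds for integer loops with linear constraints are given in [2]. We know of no earlier undecidability proof for real trajectories of a single convex rational polytope, and this is the main step below. It uses state constraints, so it does not settle the convex problem of [8].

We store the square of each encoded number along with the number itself. A mixture of computations then has a positive variance, and we arrange that this variance is at most a quarter of itself. The use of squares was suggested by the expansion of $x^2$ in iterated tent maps used by Yarotsky [20].

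We also consider finite-dimensional inclusions in which $g$ is a combination of absolute values, as in the example of [13]. Testing local minimality of a piecewise affine function at a given point is known to be coNP-hard; see [18]. We show that metric regularity is complete for the second level of the polynomial hierarchy.

Section 2 contains the preliminaries. In Section 3 we describe the polytope, and in Section 4 we prove the main theorem. Section 5 treats the finite-dimensional nonsmooth case. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones.

## 2. Preliminaries

### 2.1. Convex processes and metric regularity

**Definition 2.1.** *A map $\Phi:X\rightrightarrows Y$ is metrically regular at a point $(\bar x,\bar y)$ of its graph if there is $\kappa$ such that*

$$d(x,\Phi^{-1}(y))\le\kappa\,d(y,\Phi(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$

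For $T(x)=\mathcal Bx-K$, with $\mathcal B$ bounded and linear, we set

$$\|T^{-1}\|=\sup_{\|y\|\le1}d(0,T^{-1}(y)),\qquad d(0,\emptyset)=+\infty.$$

**Theorem 2.1** ([14]; see also [7, Chapter 5]). *The following are equivalent: $T$ is onto; $\|T^{-1}\|<\infty$; $T$ is metrically regular at $(0,0)$.*

### 2.2. Linear difference inequalities

Fix $1<p<\infty$, two $m\times d$ matrices $P,Q$, and $c\in\mathbb R^d\setminus\{0\}$. Let

$$X=\ell^p(\mathbb N,\mathbb R^d),\qquad Y=\mathbb R\times\ell^p(\mathbb N,\mathbb R^m),\qquad K=\{(0,y):y\le0\},$$

where each norm is the $\ell^p$ norm of all scalar entries. For $p=2$ these are Hilbert spaces. Put

$$(\mathcal Ax)_t=Px_t+Qx_{t+1},\qquad \mathcal B_cx=(\langle c,x_0\rangle,\mathcal Ax),\qquad T_c(x)=\mathcal B_cx-K.$$

Then $T_c^{-1}(\eta,y)$ is the set of solutions of (2) in $X$. We write $T_{c,N}$ for the finite-dimensional process obtained by keeping the equation, the inequalities with $t<N$, and the unknowns $x_0,\dots,x_N$.

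**Proposition 2.1.** *The process $T_c$ is onto if and only if there is an eventually constant sequence $\bar x$ with $\langle c,\bar x_0\rangle=0$ and $(\mathcal A\bar x)_t<0$ for all $t$. If the equation is deleted from (2), the corresponding process is onto if and only if $(P+Q)v<0$ for some $v\in\mathbb R^d$.*

*Proof.* For a scalar sequence $\chi$ we have

$$\mathcal A(\chi x)_t=\chi_t(\mathcal Ax)_t+(\chi_{t+1}-\chi_t)Qx_{t+1}.\tag{3}$$

Suppose that $\bar x$ exists. After scaling, $(\mathcal A\bar x)_t\le-\mathbf 1$ for all $t$. By subtracting a finitely supported sequence, it suffices to solve (2) with $\eta=0$. Set

$$\chi_t=\sum_{j\ge0}\rho^{|t-j|}\|y_j\|_\infty,\qquad 0<\rho<1.$$

Then $\chi\in\ell^p$, $\chi_t\ge\|y_t\|_\infty$ and $|\chi_{t+1}-\chi_t|\le(\rho^{-1}-1)\chi_t$. For $\rho$ close to 1, (3) gives $\mathcal A(2\chi\bar x)_t\le-\chi_t\mathbf 1\le y_t$.

Conversely, suppose that $T_c$ is onto. Take $\eta=0$, $y_t=-\mathbf 1$ for $t<N$, and $y_t=0$ otherwise. By Theorem 2.1 there is a solution $x$ of norm $O(N^{1/p})$. Averaging the first $N$ inequalities shows that $v=N^{-1}\sum_{t<N}x_t$ satisfies

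$$(P+Q)v\le-\mathbf 1+O(N^{1/p-1}).$$

Let $\chi_t=\max(1-t/N,0)$ and $\bar x=v+\chi(x-v)$. Then $\bar x_0=x_0$, and by (3),

$$(\mathcal A\bar x)_t=(1-\chi_t)(P+Q)v+\chi_t(\mathcal Ax)_t+O(N^{1/p-1})\le-\mathbf 1+O(N^{1/p-1}),$$

uniformly in $t$. This is negative for large $N$.

Without the equation, the same arguments apply and we may take $\bar x\equiv v$. $\square$

For rational data, the existence of an $\bar x$ that is constant from a given time on is a linear program. Hence the instances that satisfy Robinson's condition are recursively enumerable.

### 2.3. Queue automata

**Definition 2.2.** *A queue automaton consists of a finite set of states $S$, a finite alphabet $\Sigma$, and a partial map $\delta$ from $S\times\Sigma$ to $S\times\Sigma^*$. In state $s$ it removes the first letter $a$ of its queue. If $\delta(s,a)=(s',w)$, it enters state $s'$ and appends the word $w$. If $\delta(s,a)$ is undefined, it halts.*

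Queue automata simulate Turing machines (see the Post machines of [11, Chapter 1]). One keeps the current configuration in the queue, followed by an end marker, and rewrites it during each rotation of the queue.

Fix a complete recursively enumerable set $H\subset\mathbb N$. We can then fix a queue automaton, a state $s_1$ and two letters $\mathtt u,\mathtt e$ with the following property. Started in state $s_1$ with queue $\mathtt u^n\mathtt e$, the automaton halts if $n\in H$ and runs forever otherwise.

## 3. Description of the construction

### 3.1. A machine that writes at constant speed

Rename the letters so that $\Sigma=\{4,8,\dots,\beta-4\}$, where $\beta=4(|\Sigma|+1)$, $\mathtt u=4$ and $\mathtt e=8$. We add a dummy letter $0$ and a loading state $s_0\notin S$.

At each step, the new machine reads one letter $a_1$ from an input stream and one letter $a_2$ from its queue. A *transition* is a triple $\tau=(s,a_1,a_2)$ of one of the following kinds. Each has a next state $s^+(\tau)$ and an appended word $w(\tau)$.

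1. $s=s_0$, $a_1\in\{\mathtt u,\mathtt e\}$ and $a_2\in\{0,\mathtt u\}$. The appended word is $a_2a_1$. The next state is $s_0$ if $a_1=\mathtt u$, and $s_1$ if $a_1=\mathtt e$.
2. $s\in S$ and $a_1=a_2=0$. The appended word is empty and the state is unchanged.
3. $s\in S$, $a_1=0$ and $\delta(s,a_2)$ is defined. The next state and the appended word are given by $\delta(s,a_2)$.

We pad all the words $w(\tau)$ with zeros to a common length $k\ge2$. The initial queue is $0^k$.

An *infinite run on $n$* is a sequence of transitions $(\tau_t)_{t\ge1}$ such that $s(\tau_1)=s_0$, $s(\tau_{t+1})=s^+(\tau_t)$, and

$$a_1(\tau_1)a_1(\tau_2)\cdots=\mathtt u^n\,\mathtt e\,000\cdots,\qquad a_2(\tau_1)a_2(\tau_2)\cdots=0^k\,w(\tau_1)w(\tau_2)\cdots.\tag{4}$$

**Lemma 3.1.** *An infinite run on $n$ exists if and only if $n\notin H$.*

*Proof.* The second equality in (4) determines $a_2(\tau_t)$ from $\tau_1,\dots,\tau_{t-1}$, so the transitions are determined successively. After $n+1$ steps the state is $s_1$ and the queue, with its zeros deleted, is $\mathtt u^n\mathtt e$. Each later step either passes over a zero or performs one step of the original automaton. Every letter of the queue eventually reaches the front. So the next transition fails to exist at some time exactly when the automaton halts. $\square$

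Let $a_3(\tau)$ be the integer whose $k$ digits in base $\beta$ form the word $w(\tau)$. Put

$$\beta_1=\beta_2=\beta,\qquad\beta_3=\beta^k,\qquad\varepsilon=\beta^{-k},\qquad\theta_n=4\sum_{t=1}^n\beta^{-t}+8\beta^{-n-1}.$$

Each $a_j(\tau)$ is a multiple of 4 in $[0,\beta_j)$. The digit $\beta-1$ never occurs, so the expansions in base $\beta$ are unique. Therefore (4) is equivalent to

$$\sum_{t\ge1}\beta_1^{-t}a_1(\tau_t)=\theta_n,\qquad\sum_{t\ge1}\beta_2^{-t}a_2(\tau_t)=\varepsilon\sum_{t\ge1}\beta_3^{-t}a_3(\tau_t).\tag{5}$$

### 3.2. The polytope

Let $S'=S\cup\{s_0,*\}$, where $*$ is a further new state. We write points of $\mathbb R^d=\mathbb R^{S'}\times\mathbb R^6$ as

$$z=(\pi,\xi^1,\zeta^1,\xi^2,\zeta^2,\xi^3,\zeta^3),$$

and denote by $e_s$ the unit vectors of $\mathbb R^{S'}$. We define a finite set $\Omega$, and two vectors $U_\omega,V_\omega\in\mathbb R^d$ for each $\omega\in\Omega$.

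A *running element* is $\omega=(\tau,r,v)$, where $\tau$ is a transition and $r,v\in\{0,1\}^3$. With $a_j=a_j(\tau)$, we set

$$U_\omega=\left(e_{s(\tau)},\ \Big(\frac{a_j+r_j}{\beta_j},\ \frac{a_j^2+2a_jr_j+v_j}{\beta_j^2}\Big)_{j=1,2,3}\right),\qquad V_\omega=\big(e_{s^+(\tau)},\ (r_j,v_j)_{j=1,2,3}\big).\tag{6}$$

A *starting element* is $\omega=(r_1,v_1,r_3,v_3)\in\{0,1\}^4$. We set

$$U_\omega=(e_*,r_1,v_1,0,0,0,0),\qquad V_\omega=(e_{s_0},r_1,v_1,\varepsilon r_3,\varepsilon^2v_3,r_3,v_3).\tag{7}$$

Let $m=|\Omega|$, and let $U,V$ be the $d\times m$ matrices with these columns. Finally, put

$$\Gamma=\operatorname{conv}\{(U_\omega,V_\omega):\omega\in\Omega\},\qquad c_n=(e_*,\theta_n,\theta_n^2,0,0,0,0).$$

A *trajectory from $c_n$* is a finite or infinite sequence with $z_0=c_n$ and $(z_t,z_{t+1})\in\Gamma$ at each step. Equivalently, there are probability vectors $\nu_t$ on $\Omega$ such that

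$$z_t=U\nu_t,\qquad z_{t+1}=V\nu_t.\tag{8}$$

**Remark 1.** The polytope $\Gamma$ is rational and does not depend on $n$. All trajectories from $c_n$ lie in $[0,1]^d$.

**Remark 2.** For a fixed $\tau$, the vectors in (6) are affine in $(r,v)$. Hence $(U_\omega,V_\omega)\in\Gamma$ also for $r,v\in[0,1]^3$. The same holds for (7).

**Remark 3.** The vector $e=(\mathbf 1,0)\in\mathbb R^{S'}\times\mathbb R^6$ satisfies $U^\top e=V^\top e=\mathbf 1$ and $\langle c_n,e\rangle=1$.

## 4. Analysis of the construction

We first show that the quantity $\zeta-\xi^2$ measures the uncertainty of the digits.

**Lemma 4.1.** *Let $b\ge2$. For each $t\ge1$, let $a_t,r_t,v_t$ be random variables on a common probability space, with $a_t\in4\mathbb Z\cap[0,b)$ and $r_t,v_t\in[0,1]$. Suppose that real numbers $\xi_t,\zeta_t$ satisfy*

$$b\,\xi_t=\mathbb E(a_t+r_t),\quad b^2\zeta_t=\mathbb E(a_t^2+2a_tr_t+v_t),\quad \xi_{t+1}=\mathbb Er_t,\quad\zeta_{t+1}=\mathbb Ev_t.$$

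*Then $\xi_1=\sum_{t\ge1}b^{-t}\mathbb Ea_t$, and*

$$\frac12\sum_{t\ge1}b^{-2t}\operatorname{Var}a_t\ \le\ \zeta_1-\xi_1^2\ \le\ \frac32\sum_{t\ge1}b^{-2t}\operatorname{Var}a_t.$$

*Proof.* The first claim follows by iterating $b\xi_t=\mathbb Ea_t+\xi_{t+1}$. For the second, expanding the square gives

$$b^2(\zeta_t-\xi_t^2)=\operatorname{Var}a_t+2\operatorname{Cov}(a_t,r_t)+(\zeta_{t+1}-\xi_{t+1}^2).\tag{9}$$

Let $(a_t',r_t')$ be an independent copy of $(a_t,r_t)$. Since $a_t-a_t'$ is a multiple of 4,

$$2|\operatorname{Cov}(a_t,r_t)|=\big|\mathbb E(a_t-a_t')(r_t-r_t')\big|\le\mathbb E|a_t-a_t'|\le\tfrac14\mathbb E(a_t-a_t')^2=\tfrac12\operatorname{Var}a_t.$$

It remains to iterate (9), using $|\zeta_{t+1}-\xi_{t+1}^2|\le1$. $\square$

**Proposition 4.1.** *There is an infinite trajectory from $c_n$ if and only if $n\notin H$.*

*Proof.* Suppose that $n\notin H$, and let $(\tau_t)$ be the run given by Lemma 3.1. For $t\ge1$, define $z_t$ by

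$$\pi_t=e_{s(\tau_t)},\qquad\xi_t^j=\sum_{i\ge0}\beta_j^{-i-1}a_j(\tau_{t+i})\in[0,1],\qquad\zeta_t^j=(\xi_t^j)^2.$$

Then $(z_t,z_{t+1})$ has the form (6), with $\tau=\tau_t$, $r_j=\xi_{t+1}^j$ and $v_j=r_j^2$. By (5), the pair $(c_n,z_1)$ has the form (7). By Remark 2, we have an infinite trajectory.

Conversely, let $(z_t)$ be an infinite trajectory from $c_n$, with probability vectors $\nu_t$ as in (8). The $*$-coordinate of $z_0$ is 1, and that of every later $z_t$ is 0. Thus $\nu_0$ is carried by the starting elements, and $\nu_t$ is carried by the running elements for $t\ge1$. From (7),

$$\pi_1=e_{s_0},\qquad(\xi_1^1,\zeta_1^1)=(\theta_n,\theta_n^2),\qquad(\xi_1^2,\zeta_1^2)=(\varepsilon\xi_1^3,\varepsilon^2\zeta_1^3).\tag{10}$$

For $t\ge1$, let $\tau_t$ be the transition of a random element with law $\nu_t$. By (6) and (8), Lemma 4.1 applies for each $j$, with $b=\beta_j$ and $a_t=a_j(\tau_t)$. Write $\Delta_j=\zeta_1^j-(\xi_1^j)^2$. By (10),

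$$\Delta_1=0,\qquad\Delta_2=\varepsilon^2\Delta_3.$$

The first equality and Lemma 4.1 show that every $a_1(\tau_t)$ is almost surely constant.

Let $\tau_t'$ be an independent copy of $\tau_t$, and set

$$\alpha_t=\mathbb P\big(a_2(\tau_t)\ne a_2(\tau_t')\big),\qquad\sigma_t=\mathbb P\big(s(\tau_t)\ne s(\tau_t')\big),\qquad\gamma_t=\mathbb P(\tau_t\ne\tau_t').$$

A transition is the triple $(s,a_1,a_2)$, so $\gamma_t\le\sigma_t+\alpha_t$. The variables $s(\tau_{t+1})$ and $s^+(\tau_t)$ have the same law $\pi_{t+1}$, so $\sigma_{t+1}\le\gamma_t$. Since $\sigma_1=0$, we obtain

$$\gamma_t\le\alpha_1+\dots+\alpha_t.\tag{11}$$

The formula $\operatorname{Var}a=\frac12\mathbb E(a-a')^2$ also gives

$$\operatorname{Var}a_2(\tau_t)\ge8\alpha_t,\qquad\operatorname{Var}a_3(\tau_t)\le\tfrac12\beta^{2k}\gamma_t.$$

Put $D=\sum_{t\ge1}\beta^{-2t}\alpha_t<\infty$. By Lemma 4.1, the identity $\varepsilon\beta^k=1$ and (11),

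$$4D\le\Delta_2=\varepsilon^2\Delta_3\le\frac34\sum_{t\ge1}\beta^{-2kt}\gamma_t\le\frac34\sum_{t\ge1}\beta^{-2t}\sum_{i\le t}\alpha_i=\frac{3D}{4(1-\beta^{-2})}\le D.$$

Hence $D=0$. By (11), every $\tau_t$ is almost surely constant.

These constant transitions satisfy $s(\tau_1)=s_0$ and $s(\tau_{t+1})=s^+(\tau_t)$. The first claim of Lemma 4.1, together with (10), gives (5). So they form an infinite run on $n$, and $n\notin H$ by Lemma 3.1. $\square$

Recall that the *maximal controlled invariant subset* of a set is the set of initial states from which some admissible control keeps the state in that set forever.

**Corollary 4.1.** *There is a discrete-time linear system with rational coefficients, with controls in a simplex and states constrained to a rational polytope, for which membership of a rational point in the maximal controlled invariant subset is undecidable.*

*Proof.* Consider the system $z_{t+1}=V\nu_t$, $w_{t+1}=z_t-U\nu_t$. The control $\nu_t$ is a probability vector, and the state constraint is $(z_t,w_t)\in[0,1]^d\times\{0\}$. By (8) and Proposition 4.1, the point $(c_n,0)$ belongs to the maximal controlled invariant subset exactly when $n\notin H$. $\square$

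We can now prove the main result. In (2) we take

$$P=-2U^\top,\qquad Q=V^\top.$$

Multiplying both matrices by a common denominator makes them integer and does not affect the statement. Let $\bar y\in Y$ be the right-hand side given by $\eta=0$, $y_0=-\mathbf 1$ and $y_t=0$ for $t\ge1$.

**Theorem 4.1.** *Let $1<p<\infty$, and let $P,Q,c_n,\bar y$ be as above. For every $n$, the following are equivalent:*

*(a) $n\in H$;*

*(b) $T_{c_n}$ carries $X$ onto $Y$, or equivalently is metrically regular at $(0,0)$;*

*(c) $T_{c_n}^{-1}(\bar y)\ne\emptyset$;*

*(d) $\sup_N\|T_{c_n,N}^{-1}\|<\infty$.*

*Each truncation $T_{c_n,N}$ is onto, whether or not $n\in H$. The set of rational $c\ne0$ for which $T_c$ is onto is recursively enumerable and many-one complete, hence undecidable. Moreover, no computable function $\phi:\mathbb N\to\mathbb N$ satisfies $\|T_{c_n}^{-1}\|\le\phi(n)$ for all $n\in H$.*

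*Proof.* (a)$\Rightarrow$(b). By Proposition 4.1 and compactness, there is $N$ such that no trajectory from $c_n$ has $N+1$ steps. Consider the linear map

$$(x_0,\dots,x_N)\longmapsto\big((\mathcal Ax)_t\big)_{t=0}^N,\qquad\langle c_n,x_0\rangle=0,\quad x_{N+1}=0.$$

We claim that its range contains a strictly negative vector. Otherwise, by Gordan's theorem, some nonzero $(\lambda_0,\dots,\lambda_N)\ge0$ is orthogonal to the range. This means that

$$U\lambda_0\in\mathbb Rc_n,\qquad2U\lambda_t=V\lambda_{t-1}\quad(1\le t\le N).$$

Pair these relations with the vector $e$ of Remark 3. The masses $\mu_t=\langle\mathbf 1,\lambda_t\rangle$ satisfy $\mu_t=2^{-t}\mu_0$, so they are all positive, and $U\lambda_0=\mu_0c_n$. Then $\nu_t=\lambda_t/\mu_t$ defines a trajectory with $N+1$ steps, which is a contradiction.

Extending by zeros, we obtain $\hat x$ with $\langle c_n,\hat x_0\rangle=0$, $(\mathcal A\hat x)_t<0$ for $t\le N$, and $(\mathcal A\hat x)_t=0$ for $t>N$. The sequence $\tilde x=(0,e,e,\dots)$ satisfies $(\mathcal A\tilde x)_t=-\mathbf 1$ for $t\ge1$. For large $M$, the sequence $\tilde x+M\hat x$ satisfies the condition of Proposition 2.1, so $T_{c_n}$ is onto.

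(b)$\Rightarrow$(d). Extending a truncated right-hand side by zeros and restricting a solution gives $\|T_{c_n,N}^{-1}\|\le\|T_{c_n}^{-1}\|$. The latter is finite by Theorem 2.1.

(d)$\Rightarrow$(c). The truncated systems with right-hand side $\bar y$ have solutions whose norms are bounded independently of $N$. A subsequence converges coordinatewise. Its limit satisfies (2) and belongs to $X$ by Fatou's lemma.

(c)$\Rightarrow$(a). Let $x\in T_{c_n}^{-1}(\bar y)$, and let $z_0,\dots,z_{N+1}$ be any trajectory from $c_n$. By (8),

$$\langle\nu_t,(\mathcal Ax)_t\rangle=\langle z_{t+1},x_{t+1}\rangle-2\langle z_t,x_t\rangle.$$

Since $\langle z_0,x_0\rangle=0$, the weighted sum telescopes:

$$-1\ge\sum_{t=0}^N2^{-t}\langle\nu_t,(\mathcal Ax)_t\rangle=2^{-N}\langle z_{N+1},x_{N+1}\rangle.$$

As $z_{N+1}\in[0,1]^d$, this implies

$$2^N\le d\,\|x\|.\tag{12}$$

So there is no infinite trajectory, and $n\in H$ by Proposition 4.1.

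Every truncated system is solved by $x_t=\chi_te$, where $\chi_0=\eta$ and $\chi_{t+1}=2\chi_t-\|y_t\|_\infty$. Thus $T_{c_n,N}$ is onto.

Recursive enumerability follows from Proposition 2.1. Completeness follows from (a)$\Leftrightarrow$(b), because $n\mapsto c_n$ is computable.

Finally, suppose that a computable bound $\phi$ exists. Given $n$, compute $N$ with $2^N>d(m\phi(n)+1)$. If $n\in H$, then $T_{c_n}^{-1}(\bar y)$ contains a point of norm at most $m\phi(n)+1$, since $\|\bar y\|\le m$. By (12), no trajectory from $c_n$ has $N+1$ steps. If $n\notin H$, such a trajectory exists. Linear programming distinguishes these two cases and would therefore decide $H$, which is impossible. $\square$

**Remark 4.** Take $f(x)=\mathcal B_{c_n}x-\bar y$ and $g=0$ in (1). The convex process used by the Newton-secant method of [13] is then $T_{c_n}$, for all starting points. The first instruction of that algorithm tests whether the linearized inclusion is feasible, which here is statement (c). Thus this test and the surjectivity hypothesis are both undecidable, already for affine problems in Hilbert space. The required bound on $\|T^{-1}\|$ cannot be computed from the data either.

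## 5. The nonsmooth case in finite dimension

In this section the notation is independent of Sections 3 and 4. Let

$$h(x)=Ax+B|Cx|,\qquad K=\mathbb R_-^r\times\{0\}^{m-r},\qquad\Phi(x)=h(x)-K,$$

where $A,B,C$ are rational matrices and the absolute value is componentwise. Adding a $C^1$ term whose value and derivative vanish at $0$ does not affect metric regularity at $(0,0)$; see [7]. So this is the local form of systems such as the example of [13].

The following lemma is a special case of Mordukhovich's criterion [12]. We include a direct proof. Here $K^\circ$ denotes the polar cone, and norms are Euclidean unless indicated.

**Lemma 5.1.** *The map $\Phi$ is metrically regular at $(0,0)$ if and only if, for every $\lambda\in K^\circ\setminus\{0\}$, the function $\langle\lambda,h(\cdot)\rangle$ has no local minimizer.*

*Proof.* Suppose that $\bar x$ is such a minimizer. By homogeneity, we may take it as close to $0$ as we wish. For $x$ near $\bar x$ and $y\in\Phi(x)$, we have $\langle\lambda,y\rangle\ge\langle\lambda,h(\bar x)\rangle$. So the points $h(\bar x)-\epsilon\lambda$, $\epsilon>0$, have no preimage in a fixed neighborhood of $\bar x$. This excludes metric regularity.

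Conversely, suppose that there is no such minimizer. We have $h(x+u)=h(x)+h'(x;u)$ for small $u$, and there are finitely many maps $h'(x;\cdot)$. By compactness, there is $\gamma>0$ such that, for every $x$ and every unit $\lambda\in K^\circ$, some unit vector $u$ satisfies $\langle\lambda,h'(x;u)\rangle\le-\gamma$.

Given $x_0$ and $y$, let $x$ minimize $d(h(x)-y,K)+\frac\gamma2\|x-x_0\|$. Outside $K$, the gradient of $d(\cdot,K)$ is a unit vector of $K^\circ$. Minimality therefore forces $h(x)-y\in K$. Comparing with $x_0$ gives $\|x-x_0\|\le\frac2\gamma d(y,\Phi(x_0))$. $\square$

**Theorem 5.1.** *Deciding whether $\Phi$ is metrically regular at $(0,0)$, with $A,B,C,r$ as input, is $\Pi_2^{\mathrm P}$-complete. It remains so for $m=1$, both with $K=\mathbb R_-$ and with $K=\{0\}$.*

*Proof.* **Membership.** The map $h'(x;\cdot)$ depends only on the sign vector $\sigma$ of $Cx$; denote it by $h_\sigma$. Whether a given $\sigma$ occurs is a linear program. By Lemma 5.1, regularity fails exactly when, for some $\sigma$ that occurs, there is $\lambda\in K^\circ\setminus\{0\}$ with

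$$\langle\lambda,h_\sigma(u)\rangle\ge0\quad\text{for all }u.\tag{13}$$

The map $h_\sigma$ is linear on each cone $\{u:\epsilon_i(Cu)_i\ge0\text{ for all }i\}$, $\epsilon_i=\pm1$. Each of these cones is generated by rational vectors of polynomial size [16, Chapter 10]. So it suffices to check (13) for such vectors $u$.

The admissible $\lambda$, together with $0$, thus form a cone defined by inequalities that each have polynomial size. If this cone is nontrivial, it contains a nonzero vector of polynomial size, again by [16, Chapter 10]. Failure of regularity is therefore in $\Sigma_2^{\mathrm P}$.

**Hardness.** Let $\varphi$ be a 3-CNF formula with $J$ clauses in variables $b_1,\dots,b_N\in\{\pm1\}$, and let $1\le l\le N$. It is $\Pi_2^{\mathrm P}$-complete [19] to decide the statement

$$\text{every }a\in\{\pm1\}^l\text{ extends to an assignment }b\text{ satisfying }\varphi.\tag{14}$$

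For the $i$th clause, let $L_i(u)$ be the sum of its three literals, each written as $\pm u_j$. For $x=(u,s,v,t)\in\mathbb R^N\times\mathbb R\times\mathbb R^l\times\mathbb R$, put

$$\psi(x)=-s+\sum_{i=1}^J\max(-s-L_i(u),0)+\sum_{j=1}^l\big(|u_j|+|v_j|-|u_j+v_j|\big).$$

This function is Lipschitz for the $\ell^1$ norm, with constant $\Lambda=1+3J+2l$. Define also

$$\rho(\xi,s)=|\xi+s|+|\xi-s|-|\xi|-s=\big||\xi|-|s|\big|+2\max(-s,0),$$

$$R(x)=\sum_{j=1}^N\rho(u_j,s)+\sum_{j=1}^l\rho(v_j,t),\qquad h=\psi+(\Lambda+1)R.$$

The function $h$ has the required form and can be constructed in polynomial time. The zero set $Z$ of $R$ consists of the points $(sb,s,ta,t)$ with $s,t\ge0$ and sign vectors $a,b$. At such a point,

$$h=\psi=-s+2n_1s+2n_2\min(s,t),\tag{15}$$

where $n_1$ counts the clauses violated by $b$, and $n_2$ counts the indices $j\le l$ with $b_j\ne a_j$.

Every local minimizer of $h$ lies in $Z$. Indeed, if $|u_j|\ne|s|$, moving $|u_j|$ toward $|s|$ decreases $R$ at unit rate, and hence decreases $h$. If all $|u_j|=|s|$ and $s<0$, multiply $(u,s)$ by $1-\epsilon$. This decreases $R$ by $2N|s|\epsilon$ and changes $\psi$ by at most $\Lambda(N+1)|s|\epsilon$, so again $h$ decreases. The same arguments apply to $(v,t)$.

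Suppose that (14) holds. As a function of $s$, (15) is concave and piecewise affine with odd integer slopes, so it has no local minimizer with $s>0$. At a point of $Z$ with $s=0$, choose a satisfying assignment $b$ that extends $a$. Along the corresponding ray, (15) equals $-s$. Thus $h$ has no local minimizer.

Suppose that (14) fails for some $a$, and let $\bar x=(0,0,a,1)$, so that $h(\bar x)=0$. Let $x=(u,s,v,t)$ be near $\bar x$. Define $x'\in Z$ by replacing $v$ by $ta$, and replacing $(u,s)$ as follows: by $(sb,s)$ if $s\ge0$, where $b$ is a sign vector with $b_ju_j\ge0$; and by $(0,0)$ if $s<0$. In both cases $\|x-x'\|_1\le R(x)$, so $h(x)\ge\psi(x')$. At $x'$ we have $n_1+n_2\ge1$, and the $s$-coordinate is at most $t$. Hence $\psi(x')\ge0$ by (15), and $\bar x$ is a local minimizer.

By Lemma 5.1, the map $h-\mathbb R_-$ is metrically regular at $(0,0)$ exactly when (14) holds. For $K=\{0\}$, use $h(x)+|\xi|$ with one more unknown $\xi$. This function has no local maximizer, and it has a local minimizer exactly when $h$ does. $\square$

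Consequently, unless the polynomial hierarchy collapses, no condition whose verification lies in NP or in coNP characterizes metric regularity for this class of inclusions.
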